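\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_{\mathrm{inf}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\Alg}{$\epsilon$-Cert}

\title{Optimal Lenient Regret, to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

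\begin{abstract}
The lenient regret of a bandit algorithm charges nothing for arms whose mean is within $\eps$ of the best. Merlis and Mannor (2021) proved an asymptotic lower bound $c_f\ln T$ for this criterion, and gave an algorithm that comes within a factor $4(1-\eps)$ of it for Bernoulli rewards. We close this gap: our algorithm, \Alg, attains the constant $c_f$ on every problem with rewards in $[0,1]$. It also makes only $\Ocal(K\eps^{-2}\ln(T/\eps))$ penalized pulls in expectation in the worst case, and has bounded lenient regret whenever the best mean is at least $1-\eps$. We then determine the next term of the regret through matching upper and lower bounds. Among strategies with a logarithmic worst case, and for almost every Bernoulli problem, the optimal second-order term is $-\frac12c_f\ln\ln T$ when the horizon is known and $+\frac12c_f\ln\ln T$ when it is not.
\end{abstract}

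\section{Introduction}

In a stochastic Multi-Armed Bandit (MAB), an agent pulls one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. The standard regret charges the agent for every pull of a suboptimal arm, however small its gap. The \emph{lenient regret} of \citet{MM21} forgives gaps up to $\eps$, and charges $f(\Delta)$ for a larger gap $\Delta$. For rewards in $[0,1]$, they showed that consistent strategies have lenient regret at least $(c_f-o(1))\ln T$, and that a variant of Thompson Sampling, $\eps$-TS, has lenient regret at most $(c_f^{\mathrm{TS}}+o(1))\ln T$. In the notation of Section~\ref{sec:setting},
\begin{equation}\label{eq:constants}
c_f=\sum_{a:\Delta_a>\eps}\frac{f(\Delta_a)}{\Kinf(\nu_a,\mu^*+\eps)},
\qquad
c_f^{\mathrm{TS}}=\sum_{a:\Delta_a>\eps}\frac{f(\Delta_a)}{d\big(\frac{\mu_a}{1-\eps},\frac{\mu^*}{1-\eps}\big)} .
\end{equation}
These results leave two questions open.

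\textbf{The leading constant:} For Bernoulli arms, $c_f^{\mathrm{TS}}\le4(1-\eps)c_f$, and the ratio can approach $4$. This factor matters. When $\eps$ is small and the means stay away from $0$ and $1$, a factor of about $4$ is the most that leniency can save over an optimal algorithm for the standard regret. For other bounded rewards, the ratio $c_f^{\mathrm{TS}}/c_f$ is unbounded.

\textbf{The second-order term:} Even for the standard regret, the best known upper bounds contain a correction of order $\ln\ln T$. First-order results do not determine such a term. In particular, they cannot tell whether it helps to know the horizon, or what a worst-case guarantee costs.

In this work, we answer both questions. We present an algorithm whose lenient regret, when $\mu^*<1-\eps$, is at most
\begin{equation}\label{eq:headline}
\sum_{a:\Delta_a>\eps}\frac{f(\Delta_a)}{\Kinf(\nu_a,\mu^*+\eps)}\Big(\ln T+(\kappa_a+\chi-\beta)\ln\ln T\Big)+\Ocal(1).
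\end{equation}
The leading constant is exactly $c_f$. The parameter $\beta\ge1$ is chosen by the user, and the expected number of penalized pulls is $\Ocal((\ln T)^\beta)$ uniformly over all problems. The term $\chi$ is $0$ if the horizon is known and $1$ otherwise. The term $\kappa_a\in\{0,\frac12\}$ is determined by an explicit condition on $\nu_a$. We prove lower bounds that account for each of the three terms.

Section~\ref{sec:setting} gives the definitions and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:alg} presents and analyzes the algorithm. The remaining proofs are in the appendices.

\subsection{Related Work}

The closest work is \citet{MM21}, whose bound is, to our knowledge, the best available for this setting. The lenient regret has since been studied for Gaussian process bandits \citep{CGS21,TI26}. \citet{SM26} study a related criterion that counts the rounds in which the agent's randomized policy, rather than the realized arm, is $\eps$-suboptimal. These works do not address the constant $c_f$.

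For the standard regret, the optimal constant of \citet{BK96} is attained for bounded rewards by DMED, IMED and versions of KL-UCB \citep{HT10,HT15,CGMMS13,GHMS22}. A second-order term of order $-\ln\ln T$ appears in the upper bounds of \citet{HT15} and \citet{GHMS22}, and in a lower bound of \citet{GMS19} that requires a uniformity condition similar to ours. Those upper and lower bounds agree on the order of the term. For the lenient regret we also identify its coefficient.

Our algorithm combines several known ideas. For two Gaussian arms with known gap $\Delta$ and known horizon, $\Delta$-UCB \citep{GKL16} attains the optimal constant by comparing an upper confidence bound with the leader's empirical mean plus almost $\Delta$. We use the same kind of shift. Our certificate resembles the stopping rule of LUCB \citep{KTAS12}. \citet{ZY23} explore optimistically and then commit to the largest lower confidence bound, and \citet{FMZ24} use lower confidence bound tests for satisficing regret. Our upper confidence bounds come from the mixture martingale associated with the dual form of $\Kinf$ \citep{HT10,AJK21}, which also underlies confidence sequences based on betting \citep{OJ24,WR24}.

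Finally, the term $\kappa_a=\frac12$ is the bandit counterpart of the price of an unknown alternative in one-sided sequential tests \citep{PS75,P78}. We prove that it is necessary with an argument from universal coding \citep{R84,MF95}.

\section{Setting}\label{sec:setting}

There are $K\ge2$ arms, and $\eps\in(0,1)$ is fixed. The $n$-th pull of arm $a$ returns $X_{a,n}\sim\nu_a$, where all rewards are independent and lie in $[0,1]$. Arm $a$ has mean $\mu_a$ and gap $\Delta_a=\mu^*-\mu_a$, with $\mu^*=\max_a\mu_a$. We call it \emph{bad} if $\Delta_a>\eps$. We write $a_t$ for the arm pulled in round $t$, $N_a(t)$ for the number of pulls of $a$ before round $t$, and $\hat\mu_{a,n}$ for the average of $X_{a,1},\dots,X_{a,n}$.

Let $\Pcal$ be the set of all distributions on $[0,1]$, let $\Bcal$ be the set of Bernoulli distributions, and let $\delta_x$ be the point mass at $x$. We set $d(p,q)=\KL(\mathrm{Ber}(p),\mathrm{Ber}(q))$ and
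\[
\Kinf(\nu,m)=\inf\{\KL(\nu,\nu'):\nu'\in\Pcal\text{ has mean greater than }m\},\qquad\inf\emptyset=\infty .
\]
Constants hidden in $\Ocal(1)$ may depend on the problem, on $\eps$, $f$ and $\beta$, but never on $T$.

\subsection{Lenient Regret and Uniform Strategies}

Following \citet{MM21}, an \emph{$\eps$-gap function} $f$ vanishes on $[0,\eps]$ and is positive on $(\eps,1]$. The lenient regret and the expected number of bad pulls are
\[
R_f(T)=\sum_af(\Delta_a)\E[N_a(T+1)],\qquad M(T)=\sum_{a:\Delta_a>\eps}\E[N_a(T+1)] .
\]
We treat two settings together. In the \emph{known-horizon} setting, the strategy may depend on $T$, and we put $\chi=0$. In the \emph{anytime} setting it may not, and we put $\chi=1$.

\begin{definition}
Let $\beta\ge1$ and $\Dcal\in\{\Pcal,\Bcal\}$. A strategy is \emph{$\beta$-uniform over $\Dcal$} if there is $B<\infty$ such that $M(T)\le B(\ln T)^\beta$ for all $T\ge3$ and all problems with arms in $\Dcal$.
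\end{definition}

Our upper and lower bounds both rely on the functions
\[
g_{\lambda,m}(x)=1-\lambda+\lambda\frac{1-x}{1-m}=1+\lambda\frac{m-x}{1-m},\qquad\lambda\in[0,1],\ m\in[0,1),
\]
which satisfy $1-\lambda\le g_{\lambda,m}\le\frac1{1-m}$ on $[0,1]$. If $\rho\in\Pcal$ has mean $m$, then $g_{\lambda,m}$ is a probability density with respect to $\rho$. We denote the resulting distribution by $\rho^\lambda$. Its mean is $m-\lambda\,\mathrm{Var}(\rho)/(1-m)$. The next claim is a form of the duality of \citet{HT10}; a proof is included in Appendix~\ref{app:aux}.

\begin{claim}\label{claim:dual}
Let $m\in(0,1)$ and let $\nu\in\Pcal$ have mean less than $m$. Then $\nu=\rho^\lambda$ for some $\rho\in\Pcal$ with mean $m$ and some $\lambda\in(0,1]$. For every such representation,
\[
\Kinf(\nu,m)=\KL(\nu,\rho)=\E_\nu[\ln g_{\lambda,m}(X)]\in(0,\infty),
\]
and $\lambda=1$ if and only if $\E_\nu\big[\frac{1-m}{1-X}\big]\le1$.
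\end{claim}

When $\mu^*<1-\eps$, we define
\[
\K_a=\Kinf(\nu_a,\mu^*+\eps),\qquad
\kappa_a=\begin{cases}0&\text{if }\E_{\nu_a}\big[\frac{1-\mu^*-\eps}{1-X}\big]\le1,\\ \frac12&\text{otherwise.}\end{cases}
\]
For a Bernoulli arm, we can take $\rho=\mathrm{Ber}(m)$ and $\lambda=1-\mu_a/m$. Hence $\K_a=d(\mu_a,\mu^*+\eps)$, and $\kappa_a=\frac12$ unless $\mu_a=0$.

\section{Lower Bounds}\label{sec:lower}

By Claim~\ref{claim:dual}, the distribution of every bad arm lies on a curve $\lambda\mapsto\rho^\lambda$, where $\rho$ has mean $\mu^*+\eps$. We state the lower bound along such a curve. Below, $|S|$ is the Lebesgue measure of $S$.

\begin{theorem}\label{thm:lower}
Consider a strategy that is $\beta$-uniform over $\Dcal\in\{\Pcal,\Bcal\}$. Fix an arm $a$, and fix distributions in $\Dcal$ for the other arms, with largest mean $\mu^*<1-\eps$. Let $\rho\in\Dcal$ have mean $m=\mu^*+\eps$, and let $\E_\lambda$ denote expectation when $\nu_a=\rho^\lambda$. Let $J$ be the set of $\lambda\in(0,1]$ for which $a$ is bad, and put
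\[
G_T(\lambda)=\Kinf(\rho^\lambda,m)\,\E_\lambda[N_a(T+1)] .
\]
For every $\eta\in(0,1)$, there are a constant $C$ and a set of horizons $\Tcal$ such that for all $T\in\Tcal$,
\begin{align}
&G_T(\lambda)\ge\ln T+(\chi-\beta)\ln\ln T-C&&\text{for all }\lambda\in J,\label{eq:lower1}\\
&\big|\big\{\lambda\in J:G_T(\lambda)<\ln T+(\tfrac12+\chi-\beta)\ln\ln T-C-x\big\}\big|\le e^{-x}&&\text{for all }x\ge0.\label{eq:lower2}
\end{align}
If $\chi=0$, then $\Tcal$ contains all large $T$. If $\chi=1$, then $\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T,\,t\notin\Tcal}\frac1t\le\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Inequality \eqref{eq:lower1} matches \eqref{eq:headline} up to an additive constant for every arm with $\kappa_a=0$, that is, at $\lambda=1$. Inequality \eqref{eq:lower2} does the same for $\kappa_a=\frac12$, outside a set of parameters of arbitrarily small measure. Some exceptions are unavoidable, because a strategy can be tuned to a particular $\lambda$ (see the end of Section~\ref{sec:analysis}).

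The term $\chi$ has a simple source. A strategy that knows $T$ and has a budget of $\ln T$ bad pulls can overlook the only good arm with probability $(\ln T)/T$. An anytime strategy pays for the sum of these probabilities over all rounds, so at most rounds $t$ it can only afford a probability of order $1/t$.

For Bernoulli problems, the bounds for the different arms combine as follows.

\begin{corollary}\label{cor:lower}
If a strategy is $\beta$-uniform over $\Bcal$, then for almost every vector of Bernoulli means in $[0,1-\eps)^K$ and every $\eps$-gap function $f$,
\[
\limsup_{T\to\infty}\frac{R_f(T)-c_f\ln T}{\ln\ln T}\ge\Big(\frac12+\chi-\beta\Big)c_f .
\]
\end{corollary}

\section{Certified Optimism for Lenient Regret}\label{sec:alg}

Our algorithm keeps an upper and a lower confidence bound for each arm. If they certify that an arm is $\eps$-optimal, it plays that arm. Otherwise it plays optimistically.

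Fix $\beta\ge1$, let $\omega(t)=1+(\ln t)/\beta$, and define the threshold
\[
h(t)=\frac t{\omega(t)^{\beta-1}}\quad\text{if }\chi=1,\qquad\quad
h(t)=\min\Big\{t,\frac T{\omega(T)^\beta}\Big\}\quad\text{if }\chi=0 .
\]
The simplest case is the anytime version with $\beta=1$, where $h(t)=t$. With the prior $\pi=\frac12\mathrm{Unif}[0,1]+\frac12\delta_1$, let
\[
W_{a,n}(m)=\int\prod_{i=1}^ng_{\lambda,m}(X_{a,i})\,\pi(d\lambda),\qquad W_{a,0}(m)=1 .
\]
A large value of $W_{a,n}(m)$ is evidence that $\mu_a<m$. The confidence bounds are
\begin{equation}\label{eq:indices}
U_a(t)=\sup\{m\in[0,1):W_{a,N_a(t)}(m)\le h(t)\},\qquad
L_a(t)=\hat\mu_{a,N_a(t)}-N_a(t)^{-1/3},
\end{equation}
with $L_a(t)=-\infty$ if $N_a(t)=0$. We write $L^*(t)=\max_aL_a(t)$.

\begin{algorithm}[ht]
\caption{\Alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Compute $U_a(t)$ and $L_a(t)$ for all arms by \eqref{eq:indices}
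\If{$\max_aU_a(t)\le L^*(t)+\eps$}
\State Play $a_t\in\arg\max_aL_a(t)$\Comment{certified round}
\Else
\State Play $a_t\in\arg\max_aU_a(t)$\Comment{optimistic round}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The width of $L_a(t)$ does not grow with $t$. This is safe, since a lower bound that is too high gets corrected when the arm is played. It also lets an optimal arm overtake a merely $\eps$-optimal one after logarithmically many pulls. As a result, bad arms are tested against $\mu^*+\eps$ rather than against a smaller level.

\begin{theorem}\label{thm:upper}
For every $\beta\ge1$ and $\chi\in\{0,1\}$, \Alg{} is $\beta$-uniform over $\Pcal$. Consider any problem with arms in $\Pcal$ and any $\eps$-gap function $f$. If $\mu^*<1-\eps$, then
\[
R_f(T)\le\sum_{a:\Delta_a>\eps}\frac{f(\Delta_a)}{\K_a}\Big(\ln T+(\kappa_a+\chi-\beta)\ln\ln T\Big)+\Ocal(1).
\]
If $\mu^*\ge1-\eps$, then $R_f(T)=\Ocal(1)$.
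\end{theorem}

Inequality \eqref{eq:lower1} with $\chi=0$ applies to both versions of the algorithm, so $R_f(T)/\ln T\to c_f$ on every problem and for all $f$ at once. Since $\kappa_a\le\frac12$, \Alg{} also attains equality in Corollary~\ref{cor:lower}. Finally, as $\beta$ is arbitrary, consistency alone puts no lower limit on the coefficient of $\ln\ln T$. This is why Section~\ref{sec:lower} needs a uniformity condition.

\textbf{Comparison to $\eps$-TS:} For $\eps=0.2$ and Bernoulli means $(0.5,0.2)$, the bound of \citet{MM21} allows about $3.44\ln T$ bad pulls, while \Alg{} makes about $1.87\ln T$. For Bernoulli arms with $\mu^*=\frac12$, $\eps\to0$ and $\Delta_a/\eps\downarrow1$, the ratio $c_f^{\mathrm{TS}}/c_f$ tends to $4$. If the bad arm is instead the point mass at $\frac12-2\eps$, the denominators in \eqref{eq:constants} are asymptotic to $6\eps$ and $8\eps^2$, so the ratio diverges. Bounded regret is not new: \citet{MM21} state it for $\mu^*>1-\eps$, and the endpoint can be read off their finite-time bound.

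When all positive gaps are known to exceed $\eps$, the choice $f(\Delta)=\Delta\cdot\mathbf 1\{\Delta>\eps\}$ turns Theorem~\ref{thm:upper} into a bound on the standard regret, with the same improvement.

\subsection{Regret Analysis}\label{sec:analysis}

Theorem~\ref{thm:upper} follows from the next result by summing over the bad arms.

\begin{theorem}\label{thm:counts}
For every problem with arms in $\Pcal$ and every $T\ge1$, \Alg{} satisfies
\begin{equation}\label{eq:worst}
M(T)\le2(1+\ln T)^\beta+\frac{10K}{\eps^2}\ln\frac{8T}\eps .
\end{equation}
Let $a$ be a bad arm and $T\ge3$. If $\mu^*\ge1-\eps$, then $\E[N_a(T+1)]=\Ocal(1)$. Otherwise,
\begin{equation}\label{eq:count}
\E[N_a(T+1)]\le\frac{\ln T+(\kappa_a+\chi-\beta)\ln\ln T}{\K_a}+\Ocal(1).
\end{equation}
\end{theorem}

\begin{proof}
Let arm $1$ be optimal, and assume that a bad arm exists, since otherwise there is nothing to prove. For $0\le\gamma\le\beta$, the function $t/\omega(t)^\gamma$ is nondecreasing on $[1,\infty)$. Therefore $h$ is nondecreasing, and for $t\le T$,
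\begin{equation}\label{eq:h}
1\le\frac t{\omega(t)^\beta}\le h(t)\le t,\qquad\sum_{t=1}^T\frac1{h(t)}\le2(1+\ln T)^\beta .
\end{equation}
Also, $\ln h(T)=\ln T+(\chi-\beta)\ln\ln T+\Ocal(1)$. We need the following properties of $W$, proved in Appendix~\ref{app:W}.

\begin{lemma}\label{lem:W}
Let $b$ be an arm and $m\in(0,1)$.
\begin{enumerate}
\item[(a)] $U_b(t)\ge m$ if and only if $W_{b,N_b(t)}(m)\le h(t)$. Moreover, $W_{b,n}(m)\le(1-m)^{-n}$, and $W_{b,n}(m)\le\big(\frac{1-m'}{1-m}\big)^nW_{b,n}(m')$ for $0\le m'\le m$.
\item[(b)] If $p\ge1$ and $1-\mu_b\le(1-m)^p$, then $\Pr\{\sup_nW_{b,n}(m)>z\}\le z^{-p}$ for all $z>0$.
\item[(c)] If $n\ge1$ and $\hat\mu_{b,n}\le m-\gamma$ with $\gamma>0$, then
\[
W_{b,n}(m)\ge\frac12\int_{\hat\mu_{b,n}}^me^{nd(y,m)}\,dy\ge\frac\gamma4e^{n\gamma^2/2}.
\]
\end{enumerate}
\end{lemma}

Fix a bad arm $a$. Call a count $n$ \emph{typical} if $n\ge1$ and $\hat\mu_{a,n}\le\mu_a+\min\{n^{-1/3},\eps/2\}$. By Hoeffding's inequality, the expected number of atypical counts $n\ge0$ is at most
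\begin{equation}\label{eq:atypical}
1+\sum_{n\ge1}\big(e^{-2n^{1/3}}+e^{-n\eps^2/2}\big)\le2+\frac2{\eps^2}.
\end{equation}
Distinct pulls of $a$ have distinct counts $N_a(t)$, so \eqref{eq:atypical} also bounds the expected number of pulls of $a$ made with an atypical count.

Suppose that $a_t=a$, that $n=N_a(t)$ is typical, and that $U_1(t)>\mu_a+\eps$. We claim that
\begin{equation}\label{eq:crude}
\text{round $t$ is optimistic}\qquad\text{and}\qquad n\le\frac8{\eps^2}\ln\frac{8t}\eps .
\end{equation}
Indeed, a certified round would give $U_1(t)\le L_a(t)+\eps\le\mu_a+\eps$. So the round is optimistic, and $U_a(t)\ge U_1(t)>\mu_a+\eps$. Lemma~\ref{lem:W}(a,c) with $\gamma=\eps/2$ then gives $\frac\eps8e^{n\eps^2/8}\le W_{a,n}(\mu_a+\eps)\le t$.

\paragraph{The worst-case bound.}
We have $\Pr\{U_1(t)<\mu^*\}\le1/h(t)$. For $\mu^*<1$ this is Lemma~\ref{lem:W}(a,b) with $p=1$, and for $\mu^*=1$ we have $U_1(t)=1$ almost surely. In a round with $U_1(t)\ge\mu^*$, a pull of a bad arm either has an atypical count or satisfies \eqref{eq:crude}. Hence
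\[
M(T)\le\sum_{t=1}^T\frac1{h(t)}+K\Big(2+\frac2{\eps^2}+\frac8{\eps^2}\ln\frac{8T}\eps\Big),
\]
which implies \eqref{eq:worst}, by \eqref{eq:h} and $\ln8>2$.

\paragraph{The problem-dependent bounds.}
Let $\mu^\circ=\min\{\mu^*,1-\eps\}$ and $w_t=2(2K/t)^{1/3}$, and define
\[
\sigma=\max\{t\le T:L^*(t)<\mu^\circ-w_t\}.
\]
The set contains $t=1$, so $\sigma\ge1$. The next proposition shows that the algorithm rarely settles on an arm with mean below $\mu^\circ$, even when that arm is $\eps$-optimal. Its proof is in Appendix~\ref{app:sigma}.

\begin{proposition}\label{prop:sigma}
If a bad arm exists, then $\E[\ln\sigma]=\Ocal(1)$.
\end{proposition}

Fix $\theta_a\in(\mu_a+\eps,\mu^*)$, and let $n_0$ be a large constant, independent of $T$, to be chosen below. Assign each round $t$ with $a_t=a$ to the first of these classes that applies:
\begin{enumerate}
\item[$(A)$] $U_1(t)<\theta_a$;
\item[$(B)$] $N_a(t)$ is atypical or smaller than $n_0$;
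\item[$(C)$] $t\le\sigma$;
\item[$(D)$] all remaining rounds.
\end{enumerate}
Since $\theta_a<\mu^*$, some $p>1$ satisfies $1-\mu^*\le(1-\theta_a)^p$. By Lemma~\ref{lem:W}(a,b) and \eqref{eq:h}, the expected size of $(A)$ is at most $\sum_{t\ge1}(\omega(t)^\beta/t)^p<\infty$. The expected size of $(B)$ is at most $n_0+2+2/\eps^2$. Rounds in $(C)$ and $(D)$ satisfy \eqref{eq:crude}. Thus $(C)$ contains at most $8\eps^{-2}\ln(8\sigma/\eps)$ rounds, and its expected size is $\Ocal(1)$ by Proposition~\ref{prop:sigma}.

Now let $t$ be in $(D)$, with $n=N_a(t)$. By \eqref{eq:crude}, $t\ge\frac\eps8e^{n\eps^2/8}$. So, by choosing $n_0$ large, we can make $t$ as large, and $nw_t$ as small, as we wish, uniformly over $(D)$. In particular, we may assume $w_t\le\eps/4$. The round is optimistic and $t>\sigma$, so $U_a(t)>L^*(t)+\eps\ge\mu^\circ+\eps-w_t$. By Lemma~\ref{lem:W}(a),
\begin{equation}\label{eq:D}
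W_{a,n}(\mu^\circ+\eps-w_t)\le h(t).
\end{equation}

\paragraph{\underline{First case:}} $\mu^*\ge1-\eps$.

Here $\mu^\circ+\eps=1$, and $\hat\mu_{a,n}\le\mu_a+\eps/2<1-\eps/2$. For $y\in[1-\eps/2,1-\eps/4]$ and large $t$, Fact~\ref{fact:kl} gives
\[
d(y,1-w_t)\ge\frac\eps4\ln\frac1{w_t}-\ln2\ge\frac\eps{16}\ln t .
\]
The integral bound in Lemma~\ref{lem:W}(c) then yields $W_{a,n}(1-w_t)\ge\frac\eps8t^{n\eps/16}$. For large $n_0$ this exceeds $t$, which contradicts \eqref{eq:D}. So $(D)$ is empty, and $\E[N_a(T+1)]=\Ocal(1)$.

\paragraph{\underline{Second case:}} $\mu^*<1-\eps$.

Let $m=\mu^*+\eps$, write $\nu_a=\rho^{\lambda_a}$ as in Claim~\ref{claim:dual}, and let $Z_n=\sum_{i=1}^n\ln g_{\lambda_a,m}(X_{a,i})$. This is a random walk with drift $\K_a$. We use two lemmas, proved in Appendices~\ref{app:laplace} and~\ref{app:renewal}.

\begin{lemma}\label{lem:laplace}
There is a constant $C_1$ such that, almost surely, $\ln W_{a,n}(m)\ge Z_n-\kappa_a\ln n-C_1$ for all $n\ge1$.
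\end{lemma}

\begin{lemma}\label{lem:renewal}
There is a constant $C_2$ such that $\sum_{n\ge0}\Pr\{Z_n\le x\}\le x/\K_a+C_2$ for all $x\ge0$.
\end{lemma}

For large $n_0$, Lemma~\ref{lem:W}(a) and \eqref{eq:D} give
\[
W_{a,n}(m)\le\Big(1+\frac{w_t}{1-m}\Big)^nh(t)\le2h(T).
\]
By \eqref{eq:crude}, $\ln n\le\ln\ln T+\Ocal(1)$. Lemma~\ref{lem:laplace} now shows that the count $n$ of every round in $(D)$ satisfies
\[
Z_n\le x_T:=\ln h(T)+\kappa_a\ln\ln T+C_3
\]
for a deterministic constant $C_3\ge0$. By Lemma~\ref{lem:renewal}, the expected size of $(D)$ is at most $x_T/\K_a+C_2$. Adding the four classes proves \eqref{eq:count}.
\end{proof}

The location of the atom of $\pi$ matters only in Lemma~\ref{lem:laplace}. Moving it to a point $\lambda_0<1$ preserves \eqref{eq:worst} and removes the term $\frac12\ln\ln T$ for arms with $\lambda_a=\lambda_0$. Hence the bound in \eqref{eq:lower2} cannot be extended to every $\lambda<1$.

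\section{Summary and Future Work}

We showed that the lower bound of \citet{MM21} is attained with its exact constant, for all rewards in $[0,1]$, by an algorithm that is also logarithmic in the worst case. We also determined the coefficient of $\ln\ln T$, in the sense of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}. It separates anytime strategies from those that know the horizon.

Several questions remain. The worst-case bound \eqref{eq:worst} is explicit, but the $\Ocal(1)$ terms in our analysis can be large, and we have not evaluated \Alg{} empirically. It would be useful to know whether a version of Thompson Sampling attains $c_f$. Another open problem is to find the smallest standard regret that is compatible with optimal lenient regret.

\appendix

\section{Useful Results for the Analysis}

\begin{fact}[Hoeffding and Ville]
For $n\ge1$ and $x\ge0$, each of the events $\hat\mu_{a,n}\ge\mu_a+x$ and $\hat\mu_{a,n}\le\mu_a-x$ has probability at most $e^{-2nx^2}$. A nonnegative supermartingale with $V_0=1$ satisfies $\Pr\{\sup_nV_n>z\}\le1/z$ for $z>0$.
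\end{fact}

\begin{fact}\label{fact:kl}
We have $d(p,q)\ge2(p-q)^2$ by Pinsker's inequality. Since the binary entropy is at most $\ln2$, we also have $d(p,q)\ge p\ln\frac1q+(1-p)\ln\frac1{1-q}-\ln2$.
\end{fact}

\begin{fact}[see \citealp{GMS19}]\label{fact:chain}
For any probability measures $Q,P$ and any event $A$, $\KL(Q,P)\ge d(Q(A),P(A))$. If $P$ and $P'$ are the laws of the $T$-round history of one strategy on two problems that differ only in arm $a$, then $\KL(P,P')=\E_P[N_a(T+1)]\,\KL(\nu_a,\nu_a')$.
\end{fact}

\begin{fact}[see \citealp{CT06}]\label{fact:info}
Let $\Lambda$ be uniform on a set $S\subset[0,1]$ with $|S|>0$. Let $H$ have law $P_\lambda$ given $\Lambda=\lambda$, and marginal law $Q$. For any law $P$ and any estimator $\hat\Lambda=\hat\Lambda(H)$, the mutual information $I(\Lambda;H)$ satisfies
\[
\E[\KL(P_\Lambda,P)]=I(\Lambda;H)+\KL(Q,P),\qquad
I(\Lambda;H)\ge\ln|S|-\tfrac12\ln\big(c_0\,\E[(\hat\Lambda-\Lambda)^2]\big),
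\]
where $c_0$ is an absolute constant. The inequality holds because the Gaussian maximizes differential entropy for a given second moment.
\end{fact}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that $J\ne\emptyset$, so that $v=\mathrm{Var}(\rho)/(1-m)>0$. Let $P_\lambda$ be the law of the history $H$ when $\nu_a=\rho^\lambda$. Note that $\rho^\lambda\in\Dcal$ and $\rho^0=\rho$. By Claim~\ref{claim:dual} and Fact~\ref{fact:chain}, $G_T(\lambda)=\KL(P_\lambda,P_0)$ for $\lambda\in J$. Define
\[
A_T=\{N_a(T+1)\le T/2\},\qquad q_T=P_0(A_T).
\]
All constants and thresholds on $T$ below are independent of $\lambda$ and of the set $S$ in Step 4.

\paragraph{Step 1: consequences of uniformity.}
For $\zeta\in(0,1)$, give arm $a$ the distribution $(1-\zeta)\rho+\zeta\delta_1\in\Dcal$. Its mean exceeds $\mu^*+\eps$, so all other arms are bad, and their expected number of pulls is at most $B(\ln T)^\beta$. The law of the history is within $T\zeta$ of $P_0$ in total variation. Letting $\zeta\to0$ gives
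\begin{equation}\label{eq:boundary}
\E_0[T-N_a(T+1)]\le B(\ln T)^\beta .
\end{equation}
For $\lambda\in J$, arm $a$ is bad, so $\E_\lambda[N_a(T+1)]\le B(\ln T)^\beta$. By Markov's inequality,
\begin{equation}\label{eq:markov}
q_T\le\frac{2B(\ln T)^\beta}T,\qquad P_\lambda(A_T^c)\le\frac{2B(\ln T)^\beta}T\quad\text{for }\lambda\in J.
\end{equation}

\paragraph{Step 2: the set of horizons.}
Let $B'=2B(2/\eta)^\beta$ and $\bar q_t=B'(\ln t)^{\beta-\chi}/t$, and define $\Tcal=\{t\ge3:q_t\le\bar q_t\}$. If $\chi=0$, then $\Tcal$ contains every $t\ge3$, by \eqref{eq:markov}.

If $\chi=1$, all the events $A_t$ refer to a single run of the strategy. If $s$ is the last $t\le T$ for which $A_t$ occurs, then $s\le2(s-N_a(s+1))\le2(T-N_a(T+1))$. So at most $2(T-N_a(T+1))$ of the events $A_1,\dots,A_T$ occur, and \eqref{eq:boundary} gives $\sum_{t\le T}q_t\le2B(\ln T)^\beta$. For large $T$, it follows that
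\[
\sum_{T^{\eta/2}<t\le T,\ t\notin\Tcal}\frac1t\le\frac{\sum_{t\le T}q_t}{B'(\frac\eta2\ln T)^{\beta-1}}\le\frac\eta2\ln T .
\]
The terms with $t\le T^{\eta/2}$ contribute at most $1+\frac\eta2\ln T$. Thus $\Tcal$ has the stated property. Removing finitely many horizons preserves it, so from now on $T\in\Tcal$ is large.

\paragraph{Step 3: the cost of testing.}
Let $Q$ be any mixture of the laws $P_\lambda$, $\lambda\in J$. By \eqref{eq:markov}, $Q(A_T^c)\ln(1/\bar q_T)\to0$ uniformly in $Q$. Facts~\ref{fact:kl} and~\ref{fact:chain} therefore give
\begin{equation}\label{eq:test}
\KL(Q,P_0)\ge Q(A_T)\ln\frac1{\bar q_T}-\ln2\ge\ln T+(\chi-\beta)\ln\ln T-\ln B'-1 .
\end{equation}
Taking $Q=P_\lambda$ proves \eqref{eq:lower1}.

\paragraph{Step 4: the cost of not knowing $\lambda$.}
Let $n=\big\lfloor\ln T/\big(2\ln\frac1{1-m}\big)\big\rfloor$, so that $1\le n\le T/2$ for large $T$. The likelihood ratio $dP_\lambda/dP_0$ is the product of $g_{\lambda,m}$ over the observed rewards of arm $a$, and is at most $(1-m)^{-N_a(T+1)}$. Hence
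\[
P_\lambda\{N_a(T+1)<n\}\le(1-m)^{-n}q_T\le\frac{2B(\ln T)^\beta}{\sqrt T}.
\]
Define $\hat\Lambda=(m-\hat\mu_{a,n})/v$ if $N_a(T+1)\ge n$, and $\hat\Lambda=0$ otherwise. This is a function of $H$. Since $\rho^\lambda$ has mean $m-\lambda v$,
\[
\E_\lambda[(\hat\Lambda-\lambda)^2]\le\E_\lambda\Big[\Big(\frac{m-\hat\mu_{a,n}}v-\lambda\Big)^2\Big]+P_\lambda\{N_a(T+1)<n\}
\le\frac1{4v^2n}+\frac{2B(\ln T)^\beta}{\sqrt T}\le\frac{C'}{\ln T}
\]
for a constant $C'$. Let $S\subset J$ be measurable with $|S|>0$. Fact~\ref{fact:info} and \eqref{eq:test} give, for a constant $C$,
\[
\frac1{|S|}\int_SG_T(\lambda)\,d\lambda\ge\ln T+(\tfrac12+\chi-\beta)\ln\ln T-C+\ln|S| .
\]
If the set in \eqref{eq:lower2} has positive measure, we take it as $S$ and obtain $\ln|S|\le-x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Fix $\zeta>0$. For a mean vector $\mu\in[0,1-\eps)^K$ and $T\ge3$, let $F_a(\mu,T)$ be the indicator that $a$ is bad and
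\[
d(\mu_a,\mu^*+\eps)\,\E[N_a(T+1)]<\ln T+(\tfrac12+\chi-\beta-\zeta)\ln\ln T .
\]
Let $\bar F_a(\mu,T)=\frac1{\ln T}\sum_{t=3}^TF_a(\mu,t)/t$, which lies in $[0,1]$.

Fix the means of the other arms, and apply Theorem~\ref{thm:lower} with $\rho=\mathrm{Ber}(m)$, so that $\mu_a=(1-\lambda)m$. Inequality \eqref{eq:lower2} with $x=\zeta\ln\ln T-C$ shows that $\int F_a(\mu,T)\,d\mu_a\to0$ along $\Tcal$. Hence $\limsup_T\int\bar F_a(\mu,T)\,d\mu_a\le\eta$. As $\eta$ is arbitrary, the limit is $0$.

By dominated convergence, $\int\sum_a\bar F_a(\mu,T)\,d\mu\to0$. By Fatou's lemma, $\liminf_T\sum_a\bar F_a(\mu,T)=0$ for almost every $\mu$. For such $\mu$, there are infinitely many $T$ at which all the $F_a(\mu,T)$ vanish, since otherwise the $\liminf$ would be at least $1$. At these horizons, for every $f$,
\[
R_f(T)\ge c_f\big(\ln T+(\tfrac12+\chi-\beta-\zeta)\ln\ln T\big).
\]
Letting $\zeta\to0$ along a sequence completes the proof.
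\end{proof}

\section{Proof of Proposition \ref{prop:sigma}}\label{app:sigma}

Call an arm $b$ \emph{low} if $\mu_b<\mu^\circ$. Bad arms are low, so low arms exist. Choose $\theta<\mu^\circ$ and $\gamma>0$ such that $\mu_b\le\theta-2\gamma$ for every low arm $b$. Then $0<\theta<\mu^*$ and $\theta+\eps<1$. For $s>1$, let
\[
n_s=\frac{\ln s}{2\ln\frac1{1-\theta-\eps}},
\]
and let $E_s$ be the event that
\[
\sup_nW_{1,n}(\theta)\le\sqrt s\qquad\text{and}\qquad|\hat\mu_{b,n}-\mu_b|\le n^{-1/3}\ \text{ for all arms $b$ and all }n\ge n_s .
\]
By Lemma~\ref{lem:W}(b) and Hoeffding's inequality, as $s\to\infty$,
\begin{equation}\label{eq:Es}
\Pr\{E_s^c\}\le s^{-1/2}+2K\sum_{n\ge n_s}e^{-2n^{1/3}}=\Ocal\big((\ln s)^{-2}\big).
\end{equation}
On $E_s$, whenever $N_b(t)\ge n_s$, we have
\begin{equation}\label{eq:Lgood}
\mu_b-2N_b(t)^{-1/3}\le L_b(t)\le\mu_b .
\end{equation}
There is $s_0\ge2K+2$, independent of $T$, such that for all $s\ge s_0$:
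\begin{enumerate}
\item[(i)] $n_s\le s/(2K)$, \ $n_s^{-1/3}\le\gamma$, \ and \ $\mu^*-2n_s^{-1/3}>\theta$;
\item[(ii)] $y/\omega(y)^\beta\ge\sqrt s$ \ and \ $\frac\gamma4e^{y\gamma^2/2}>2Ky$ \ for all $y\ge s/(2K)$.
\end{enumerate}
We show that $\sigma<s$ on $E_s$, for every $s\ge s_0$.

Let $t\in[s,T]$, and let $b$ maximize $N_b(t)$. Let $r<t$ be the last round before $t$ in which $b$ was pulled, and put $n=N_b(r)$. Then
\[
r>n\ge\frac{t-1}K-1\ge\frac t{2K}\ge n_s ,
\]
and so $h(r)\ge\sqrt s$, by (ii) and \eqref{eq:h}. Suppose that $b$ is low. There are two possibilities.

\paragraph{Round $r$ is optimistic.}
On $E_s$ we have $W_{1,N_1(r)}(\theta)\le h(r)$, so $U_b(r)\ge U_1(r)\ge\theta$. Hence $W_{b,n}(\theta)\le h(r)\le t\le2Kn$. On the other hand, $\hat\mu_{b,n}\le\mu_b+\gamma\le\theta-\gamma$. Lemma~\ref{lem:W}(c) and (ii) give $W_{b,n}(\theta)>2Kn$, a contradiction.

\paragraph{Round $r$ is certified.}
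By \eqref{eq:Lgood}, $U_1(r)\le L_b(r)+\eps\le\mu_b+\eps<\theta+\eps$. Lemma~\ref{lem:W}(a) then gives
\[
\sqrt s\le h(r)<W_{1,N_1(r)}(\theta+\eps)\le(1-\theta-\eps)^{-N_1(r)},
\]
so $N_1(r)>n_s$. By \eqref{eq:Lgood} and (i), $L_1(r)>\theta>\mu_b\ge L_b(r)$. This contradicts the choice of $b$ in a certified round.

\medskip
Thus $b$ is not low, and \eqref{eq:Lgood} gives $L^*(t)\ge\mu^\circ-2N_b(t)^{-1/3}\ge\mu^\circ-w_t$. This holds for all $t\in[s,T]$, so $\sigma<s$. By \eqref{eq:Es},
\[
\E[\ln\sigma]=\int_0^\infty\Pr\{\sigma\ge e^x\}\,dx\le\ln s_0+\int_{\ln s_0}^\infty\Ocal(x^{-2})\,dx=\Ocal(1).
\]
\qed

\section{Proofs of Upper Bounds}

\subsection{Proof of Lemma \ref{lem:W}}\label{app:W}

(a) Each $g_{\lambda,m}(x)$ is nonnegative, continuous and nondecreasing in $m$, and at most $1/(1-m)$. So $W_{b,n}$ is continuous and nondecreasing on $[0,1)$, with $W_{b,n}(m)\le(1-m)^{-n}$. In particular $W_{b,n}(0)\le1\le h(t)$, and the equivalence follows. The last inequality follows from $g_{\lambda,m}\le\frac{1-m'}{1-m}g_{\lambda,m'}$.

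(b) By convexity of $y\mapsto y^p$ and the inequality $(1-x)^p\le1-x$,
\[
\E[g_{\lambda,m}(X_{b,1})^p]\le1-\lambda+\lambda\frac{1-\mu_b}{(1-m)^p}\le1 .
\]
Hence $V_n=\int\prod_{i\le n}g_{\lambda,m}(X_{b,i})^p\,\pi(d\lambda)$ is a nonnegative supermartingale with $V_0=1$. Jensen's inequality gives $W_{b,n}(m)^p\le V_n$, and Ville's inequality gives the claim.

(c) Substitute $y=(1-\lambda)m$, and write $g=g_{\lambda,m}$. Then $g(1)=y/m\le1$ and $g(0)=(1-y)/(1-m)\ge1$. Since $g$ is affine, the inequality of arithmetic and geometric means gives $g(x)\ge g(1)^xg(0)^{1-x}$. For $y\in(\hat\mu_{b,n},m]$, we get
\[
\prod_{i=1}^ng(X_{b,i})\ge\big(g(1)^{\hat\mu_{b,n}}g(0)^{1-\hat\mu_{b,n}}\big)^n\ge\big(g(1)^yg(0)^{1-y}\big)^n=e^{nd(y,m)}.
\]
The uniform part of $\pi$ has density $1/(2m)\ge1/2$ in the variable $y$, which proves the first inequality. For the second, restrict the integral to $[m-\gamma,m-\gamma/2]$, where $d(y,m)\ge\gamma^2/2$ by Fact~\ref{fact:kl}.\qed

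\subsection{Proof of Lemma \ref{lem:laplace}}\label{app:laplace}

If $\kappa_a=0$, then $\lambda_a=1$ by Claim~\ref{claim:dual}, and the atom of $\pi$ gives $W_{a,n}(m)\ge\frac12e^{Z_n}$.

Otherwise $\lambda_a\in(0,1)$. Let $c=\frac12\min\{\lambda_a,1-\lambda_a\}$ and $I_n=[\lambda_a-c/\sqrt n,\lambda_a+c/\sqrt n]\subset[0,1-c]$. Put $\phi(\lambda)=\sum_{i\le n}\ln g_{\lambda,m}(X_{a,i})$, so that $\phi(\lambda_a)=Z_n$. On $I_n$ we have $g_{\lambda,m}\ge c$ and $|\partial_\lambda g_{\lambda,m}|\le1/(1-m)$, and therefore $|\phi''|\le n/(c^2(1-m)^2)$. The linear term of the Taylor expansion at $\lambda_a$ averages to zero over $I_n$. So the average of $\phi$ over $I_n$ is at least $Z_n-\frac1{2(1-m)^2}$. By Jensen's inequality,
\[
W_{a,n}(m)\ge\frac12\int_{I_n}e^{\phi(\lambda)}\,d\lambda\ge\frac c{\sqrt n}\exp\Big(Z_n-\frac1{2(1-m)^2}\Big).
\]
\qed

\subsection{Proof of Lemma \ref{lem:renewal}}\label{app:renewal}

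The increment $\xi=\ln g_{\lambda_a,m}(X_{a,1})$ satisfies
\[
\xi\le\ln\frac1{1-m},\qquad\E[\xi]=\K_a>0,\qquad\E[e^{-\xi}]=\rho\{g_{\lambda_a,m}>0\}\le1 .
\]
By Jensen's inequality, $u:=\E[e^{-\xi/2}]\le\E[e^{-\xi}]^{1/2}\le1$. Equality throughout would force $\xi=0$ almost surely, so $u<1$. Markov's inequality gives $\Pr\{Z_k\le0\}\le u^k$.

Let $\tau=\inf\{n:Z_n>x\}$. For every $j$, Wald's identity gives $\K_a\E[\tau\wedge j]=\E[Z_{\tau\wedge j}]\le x+\ln\frac1{1-m}$. By monotone convergence, the same bound holds for $\K_a\E[\tau]$. If $Z_{\tau+k}\le x$, then $Z_{\tau+k}-Z_\tau<0$, and this difference has the law of $Z_k$. Therefore
\[
\sum_{n\ge0}\Pr\{Z_n\le x\}\le\E[\tau]+\sum_{k\ge1}u^k\le\frac{x+\ln\frac1{1-m}}{\K_a}+\frac u{1-u}.
\]
\qed

\section{Proof of Claim \ref{claim:dual}}\label{app:aux}

Write $Y=(1-X)/(1-m)$ and $g_\lambda=1-\lambda+\lambda Y$. A distribution has mean $m$ exactly when $Y$ has mean $1$ under it, and $\E_\nu[Y]>1$.

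\paragraph{Existence.}
The function $\psi(\lambda)=\E_\nu[1/g_\lambda]$ is smooth on $[0,1)$, with $\psi(0)=1$ and $\psi'(0)=1-\E_\nu[Y]<0$. If $\psi(1)\le1$, take $\lambda=1$ and $\rho=Y^{-1}\nu+(1-\psi(1))\delta_1$. Otherwise, Fatou's lemma gives $\liminf_{\lambda\uparrow1}\psi(\lambda)>1$. Then $\psi(\lambda)=1$ for some $\lambda\in(0,1)$, and we take $\rho=g_\lambda^{-1}\nu$. In both cases $\rho$ is a probability measure and $\nu=g_\lambda\rho$. Thus $\E_\rho[g_\lambda]=1$, which gives $\E_\rho[Y]=1$.

\paragraph{The value of $\Kinf$.}
Take any representation $\nu=g_\lambda\rho$. Then $\KL(\nu,\rho)=\E_\nu[\ln g_\lambda]$. This is finite because $g_\lambda$ is bounded, and positive because $\nu\ne\rho$. If $\nu'$ has mean greater than $m$, then $\E_{\nu'}[g_\lambda]\le1$, and the Donsker--Varadhan inequality gives
\[
\KL(\nu,\nu')\ge\E_\nu[\ln g_\lambda]-\ln\E_{\nu'}[g_\lambda]\ge\KL(\nu,\rho).
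\]
Conversely, $\nu'=(1-\zeta)\rho+\zeta\delta_1$ has mean greater than $m$, and $\KL(\nu,\nu')\le\KL(\nu,\rho)-\ln(1-\zeta)$. Letting $\zeta\to0$ shows that $\Kinf(\nu,m)=\KL(\nu,\rho)$.

\paragraph{The case $\lambda=1$.}
If $\lambda=1$, then $\E_\nu[1/Y]=\rho\{Y>0\}\le1$. Now let $\lambda<1$. If $\rho\{Y=0\}>0$, then $\E_\nu[1/Y]=\infty$. Otherwise $\E_\nu[1/Y]=(1-\lambda)\E_\rho[1/Y]+\lambda>1$ by Jensen's inequality, which is strict because $\rho=\delta_m$ would force $\nu=\delta_m$.\qed

\end{document}
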